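# The Age-Rate Bound in Erasure Broadcast Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the upper bound of Chen, Liu, Wang and Saeedi Bidokhti on the optimal age of information (AoI) under rate constraints. The setting is theirs: a broadcast packet erasure channel with feedback, XOR coding and uncoded caching, together with their recursion for the age. It suffices to draw coding actions independently, with the frequencies of any policy that meets the rate constraints. The proof (i) needs no Lyapunov function, max-weight policy or cut condition, (ii) covers any number of users and every stabilizable rate vector, and (iii) removes the additive constant from the bound. A separate, longer argument shows that the bound also holds when each packet is charged its own time stamp, provided that arrivals are independent across users.

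## I. Introduction

A base station that serves real-time applications has to deliver many packets and keep its receivers up to date. The first goal is measured by rate, and the second by the *Age of Information* (AoI) [2]; see [3] for a survey.

For networks without coding, Kadota, Sinha and Modiano [4] studied AoI under throughput constraints. Kadota and Modiano [5, Proposition 4] computed the age of a stationary randomized scheduler. A user with arrival probability $\theta$, scheduling probability $\mu$ and success probability $p$ has mean age $1/\theta-1+1/(p\mu)$.

On the coding side, feedback lets the encoder track overheard packets in virtual queues and combine them to increase the rate [6]–[8]. For error-free index coding, Neely, Saber Tehrani and Zhang [9, Theorem 2] showed that independent random coding actions, with null packets for empty queues, achieve the code-constrained capacity region. The effect of coding on AoI was studied for two users in [10].

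Chen, Liu, Wang and Saeedi Bidokhti [1] brought these lines together for $M$ users. Their main result [1, Theorem 2] concerns the optimal weighted age $J(\underline q)$ under target rates $\underline q$. It states that, for every $\underline q$ stabilizable with uncoded caching and every $\lambda>0$,

$$
J(\underline q)\le \frac1M\sum_{i=1}^M\Big(\frac{\alpha_i}{\theta_i}+\frac{\alpha_i}{q_i(1-\epsilon_i)}\Big)+\lambda. \tag{1}
$$

Here $\alpha_i$, $\theta_i$ and $\epsilon_i$ are the weight, arrival probability and erasure probability of user $i$. Their proof shows that a max-weight policy minimizes a Lyapunov drift, compares it with a randomized policy, and constrains the latter through the cuts of the queueing network. It is written for $M=3$, where each user has five cuts. We know of no other proof.

In this work, we start from the fact that every delivered packet was first sent uncoded. Any policy of rate $q_i$ therefore sends uncoded packets to user $i$ in at least a fraction $q_i$ of the slots. We keep the action frequencies of such a policy and draw the actions independently. The uncoded transmissions alone then give the required age. The rates are preserved because a random walk with nonnegative drift falls only $o(K)$ below zero in $K$ steps.

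The tools are classical: limits of action frequencies [9], [11], null packets [9], [12], and the running-minimum description of a queue [13]. The expression for the age is that of [5]. Every step is proved below.

The contributions are as follows. (i) We prove (1) for all $M$, user by user and without $\lambda$, under the age recursion of [1] (Section III, Theorem 1). The entire proof is in Appendices A–C. (ii) That recursion can credit a delivery with a newer time stamp than the delivered packet carries. We show that (1) also holds without this convention when arrivals are independent across users (Section IV, Theorem 2). This supplement is not used in (i).

### A. Notation

We write $[M]=\{1,\dots,M\}$, $x^+=\max\{x,0\}$ and $p_i=1-\epsilon_i$. Slots are indexed by $k\ge1$, and $K$ is the time horizon.

## II. System Model

We use the model of [1]. Let $G_i(k)$ indicate that a packet for user $i$ arrives at the start of slot $k$. Let $E_i(k)$ indicate that user $i$ receives the transmission of that slot. Their means are $\theta_i>0$ and $p_i>0$. The vectors $G(k)$ and $E(k)$ form two independent i.i.d. sequences, and the coordinates of each vector may be dependent. The encoder learns $E(k)$ after transmitting. Policies are causal and may be randomized.

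### A. Virtual Queues and Coding Actions

For $\mathcal S\subset[M]\setminus\{i\}$, the queue $Q_{i,\mathcal S}$ holds the undelivered packets of user $i$ that are cached by the users in $\mathcal S$. Arrivals enter $Q_{i,\varnothing}$, and all queues start empty.

An *action* is a set of queues $\{Q_{\tau_1,\mathcal S_1},\dots,Q_{\tau_\ell,\mathcal S_\ell}\}$ that satisfies the clique condition $\tau_v\in\mathcal S_u$ for all $u\ne v$. The empty action is idling. The encoder takes one packet from each queue of the action and sends their XOR. The action *serves* the users $\tau_1,\dots,\tau_\ell$: each of them that receives the XOR decodes its own packet, which leaves the network. Undelivered packets that are decoded and cached by further users move to the corresponding queues.

Write $a_i=\{Q_{i,\varnothing}\}$. This action serves only user $i$, and it is the only action that takes a packet from $Q_{i,\varnothing}$.

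The precise caching rule will not matter. We use only that the moves between queues in slot $k$ are determined by the action $A(k)$ and by $E(k)$. Let $\Delta_Q(a)$ be the mean change in the length of queue $Q$ caused by action $a$, plus $\theta_i$ if $Q=Q_{i,\varnothing}$.

### B. Age and Rate

In [1, Section III-A], user $i$ has an age $h_i(k)$, and each of its queues has an age $w_{i,\mathcal S}(k)\le h_i(k)$. We take $h_i(1)=1$. The recursion is

$$
h_i(k+1)=\begin{cases}w_{i,\mathcal S}(k)+1&\text{if the newest packet of }Q_{i,\mathcal S}\text{ is delivered in slot }k,\\ h_i(k)+1&\text{otherwise.}\end{cases}\tag{2}
$$

The age $w_{i,\varnothing}$ is reset to $0$ by each arrival and otherwise grows by at most $1$. Let $W_i(k)$ be the time since the latest arrival for user $i$, or since time $0$ if there has been none. Then

$$
w_{i,\varnothing}(k)\le W_i(k),\qquad \mathbb E[W_i(k)]\le\sum_{n\ge1}(1-\theta_i)^n=\frac1{\theta_i}-1. \tag{3}
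$$

Let $D_i(K)$ be the number of distinct packets delivered to user $i$ in the first $K$ slots. The rate of user $i$ is $r_i=\liminf_K\mathbb E[D_i(K)]/K$. For targets $q_i>0$, define

$$
J(\underline q)=\inf_{\pi:\ r_i\ge q_i\ \forall i}\ \limsup_{K\to\infty}\frac1{MK}\sum_{k=1}^K\sum_{i=1}^M\alpha_i\,\mathbb E[h_i(k)].
$$

The debt of user $i$ is $x_i(K+1)=Kq_i-D_i(K)$. The region $C^{uncoded}$ consists of those $\underline q$ for which some policy makes the debts strongly stable:

$$
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[x_i^+(k)]<\infty,\qquad i\in[M].
$$

Requiring that policy to use only maximal cliques can only shrink the region, so the results below cover that case too.

## III. Scheduling Coding Actions at Random

### A. Action Frequencies

All that we keep from a stabilizing policy is how often it uses each action.

**Lemma 1.** *If $\underline q\in C^{uncoded}$, there is a probability distribution $\mu$ on actions such that, for every queue $Q$ and every user $i$,*

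$$
\text{(a)}\ \ \sum_a\mu_a\Delta_Q(a)\ge0,\qquad
\text{(b)}\ \ p_i\sum_{a\text{ serves }i}\mu_a\ge q_i,\qquad
\text{(c)}\ \ \mu_{a_i}\ge q_i .
$$

*Proof.* See Appendix A.

### B. The Padded Random Policy

**Definition 1.** In each slot, the *padded random policy* draws $A(k)$ from $\mu$, independently of everything else. It inserts a null packet into each empty queue of $A(k)$. It then executes $A(k)$ with the newest packet of each queue, preferring real packets to null ones.

A null packet is the all-zero word, so the transmitted word is simply the XOR of the real packets involved. For caching and bookkeeping, null packets follow the same rules as real ones. They count toward neither rate nor age.

**Lemma 2.** *Under the padded random policy, the number $N(K)$ of null packets inserted in the first $K$ slots satisfies $\mathbb E[N(K)]=o(K)$, and $r_i\ge q_i$ for every $i$.*

*Proof.* See Appendix B.

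**Theorem 1.** *Let $M\ge1$ and $\underline q\in C^{uncoded}$, and let the ages follow (2)–(3). The padded random policy meets all rate constraints, and for every user $i$,*

$$
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[h_i(k)]\le\frac1{\theta_i}+\frac1{q_i(1-\epsilon_i)}-1. \tag{4}
$$

*In particular, (1) holds for every $\lambda\ge0$.*

*Proof.* See Appendix C.

**Remark 1.** Letting null packets travel through the network is what removes the cut conditions. Every drawn action is executed in full. Apart from insertions, each queue length therefore has i.i.d. increments, whatever the other queues contain.

**Remark 2.** The bound (1) concerns the optimal value $J(\underline q)$. In [1] it is approached through the Age-Rate Max-Weight (ARM) policy, which minimizes the one-slot drift of

$$
L=\sum_i\beta_ih_i+\lambda\sum_i(x_i^+)^2,\qquad \beta_i=\frac{\alpha_i}{p_iq_i}.
$$

That argument compares ARM with a state-independent random action, and so treats every action as executable in every slot. *Under this assumption*, Lemma 1 also gives the guarantee for ARM, for all $M$.

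Indeed, $((x+y)^+)^2\le(x^+)^2+2x^+y+1$ for $|y|\le1$. By (b), (c) and (3), the drift under $\mu$, and hence under ARM, is at most

$$
\sum_i\beta_i+\lambda M-\sum_i\alpha_i\big(h_i(k)-W_i(k)\big).
$$

Summing over $k$ bounds the weighted age of ARM by the right side of (1). It also gives $\mathbb E[(x_i^+(K))^2]=O(K)$, so $r_i\ge q_i$. Here (b) takes the place of a step in [1, Appendix D] that replaces the delivery indicator by $1$, which fails when the debt is positive and nothing is delivered. We make no claim about ARM without the assumption. Theorems 1 and 2 do not use it.

## IV. Packet-Level Time Stamps

The dynamics (2)–(3), which are those used in the proof in [1], credit a delivery from $Q_{i,\varnothing}$ with the time stamp of the latest arrival. That packet may already have been overheard and moved to another queue. A literal reading of [1, Definition 1] gives instead the age

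$$
\hat h_i(k)=k-(\text{latest arrival slot of a packet delivered to }i\text{ before slot }k),
$$

where the slot is taken to be $0$ if nothing has been delivered. The bound holds for this age too, with a policy that sends fresh packets from a common last-in first-out stack.

Put $\rho=\sum_jq_j$ and $\gamma_j=q_j/\theta_j$. Deliveries cannot outnumber arrivals, so $\gamma_j\le1$. Number the users so that $\gamma_1\le\dots\le\gamma_M$. Since $a_j$ does not serve $i$ for $j\ne i$, Lemma 1 gives $q_i/p_i+\rho-q_i\le1$. Hence

$$
\rho\le1,\qquad 1-\rho+p_iq_i\ge q_i\Big(\frac1{p_i}+p_i-1\Big)\ge q_i. \tag{5}
$$

If $\rho<1$, Lemma 1(c) shows that

$$
\nu_a=\frac{\mu_a-\sum_jq_j\mathbf 1\{a=a_j\}}{1-\rho}
$$

is a probability distribution. If $\rho=1$, let $\nu$ be concentrated on idling.

**Definition 2.** At the start of a slot, before arrivals, a user is *ready* if its newest packet has never been pushed onto the stack. Otherwise it is *spent*. All users start spent. In each slot the *stack policy* takes three steps.

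1. Each spent user $j$ that has an arrival pushes it with probability $\gamma_j$, independently. These pushes are called *immediate*. Lower indices are placed on top.
2. Suppose there is no immediate push. Then at most one ready user is selected, and it pushes its newest packet. User $j$ is selected with probability $q_j/P$, where $P=\prod_{l\text{ spent}}(1-q_l)$.
3. If the stack is nonempty, its top packet is popped and sent uncoded. Otherwise an action is drawn from $\nu$ and executed with unreserved packets, inserting a null packet into any of its queues that has none.

Pushing does not remove a packet from its queue. A packet is *reserved* if it is on the stack, or if it is its user's newest packet and has never been pushed.

Step 2 is well defined because $P\ge1-\sum_{l\text{ spent}}q_l\ge\sum_{j\text{ ready}}q_j$. When arrivals are independent across users, $P$ is the probability of no immediate push. In that case, given the past, each user $j$ pushes with probability exactly $q_j$ in every slot.

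**Theorem 2.** *Let $\underline q\in C^{uncoded}$, and suppose that arrivals are independent across users. The stack policy meets all rate constraints, and for every user $i$,*

$$
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[\hat h_i(k)]\le\frac1{\theta_i}+\frac1{q_i(1-\epsilon_i)}.
$$

*Thus (1) also holds, for every $\lambda\ge0$, when $J$ is defined through $\hat h_i$.*

*Proof.* See Appendix D.

## V. Conclusion

Under the age recursion of [1], the age-rate bound follows from drawing coding actions independently with the frequencies of any stabilizing policy. The uncoded transmissions control the age, and the law of large numbers preserves the rates. With arrivals independent across users, a stack policy gives the same bound for packet-level time stamps.

## Appendix A: Proof of Lemma 1

Take a policy that makes the debts strongly stable. Then $\sum_i\mathbb E[x_i^+(K+1)]$ is bounded along some sequence $K\to\infty$. Along this sequence, $\mathbb E[D_i(K)]\ge Kq_i-O(1)$ for all $i$.

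Let $n_a(K)$ be the expected number of uses of action $a$ in the first $K$ slots. There are finitely many actions, so along a subsequence $n_a(K)/K\to\mu_a$ for every $a$. Since $E(k)$ is independent of $A(k)$,

$$
\sum_an_a(K)\Delta_Q(a)=\mathbb E[\text{length of }Q\text{ after slot }K]\ge0,
\qquad
p_i\sum_{a\text{ serves }i}n_a(K)=\mathbb E[D_i(K)].
$$

Every packet delivered to $i$ left $Q_{i,\varnothing}$ through a separate use of $a_i$, so $n_{a_i}(K)\ge\mathbb E[D_i(K)]$. Divide these three relations by $K$ and pass to the limit. ∎

## Appendix B: Proof of Lemma 2

Fix a queue $Q$. Write its length after slot $k$ as $Z(k)+N_Q(k)$. Here $N_Q(k)$ counts the null packets inserted into $Q$, and $Z(k)$ is the net change due to arrivals and transmissions, with $Z(0)=0$.

The increments of $Z$ are bounded and i.i.d., and their mean is nonnegative by Lemma 1(a). The strong law of large numbers gives $\max_{0\le k\le K}(-Z(k))=o(K)$ almost surely.

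If a null packet is inserted into $Q$ in slot $k$, then $Q$ was empty after slot $k-1$, so $N_Q(k)=1-Z(k-1)$. Applying this to the last insertion up to slot $K$ gives

$$
N_Q(K)\le1+\max_{0\le k\le K}(-Z(k))=o(K)\quad\text{almost surely}. \tag{6}
$$

Since $N_Q(K)\le K$ and there are finitely many queues, bounded convergence gives $\mathbb E[N(K)]=o(K)$.

By Lemma 1(b), user $i$ is delivered a packet, real or null, with probability at least $q_i$ in each slot. Each null packet is delivered at most once. Hence $\mathbb E[D_i(K)]\ge Kq_i-o(K)$. ∎

## Appendix C: Proof of Theorem 1

The rate constraints hold by Lemma 2. Fix $i$ and let $I(k)=\mathbf 1\{A(k)=a_i\}E_i(k)$. This indicator is independent of $(h_i(k),W_i(k))$. By Lemma 1(c), its mean $s=p_i\mu_{a_i}$ is at least $p_iq_i$.

Let $B(k)$ indicate that $I(k)=1$ and the packet sent is null. By (2) and (3),

$$
h_i(k+1)\le h_i(k)+1-I(k)\big(h_i(k)-W_i(k)\big)+B(k)h_i(k).
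$$

Take expectations, sum over $k\le K$, and divide by $sK$:

$$
\frac1K\sum_{k=1}^K\mathbb E[h_i(k)]\le\frac1s+\frac1{\theta_i}-1+\frac1{sK}\Big(1+\sum_{k=1}^K\mathbb E[B(k)h_i(k)]\Big). \tag{7}
$$

A slot with $G_i(k)I(k)=1$ resets the age to $1$. Therefore $\Pr(h_i(k)>n)\le(1-\theta_is)^n$, and $\mathbb E[h_i(k)^2]$ is bounded uniformly in $k$. Also $\sum_{k\le K}B(k)\le N(K)$. By the Cauchy–Schwarz inequality and Lemma 2, the last sum in (7) is at most $\sqrt{\mathbb E[N(K)]\cdot O(K)}=o(K)$.

This proves (4). Multiplying by $\alpha_i/M$ and summing over $i$ gives (1). ∎

## Appendix D: Proof of Theorem 2

**Rates.** We use the fact that a martingale with bounded increments is $o(k)$ almost surely. It shows that user $j$ makes $q_jk+o(k)$ pushes in the first $k$ slots. If $X(k)$ is the total number of pushes, the stack height after slot $k$ is

$$
\max_{0\le m\le k}\big(X(k)-X(m)-(k-m)\big),
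$$

which is $o(k)$ because $\rho\le1$. Hence user $j$ has $q_jk+o(k)$ pops, and the other $(1-\rho)k+o(k)$ slots use $\nu$. The action frequencies thus converge to $\mu$ almost surely.

By the same martingale fact, $Z(k)/k\to\sum_a\mu_a\Delta_Q(a)\ge0$ in the notation of Appendix B, and real or null packets are delivered to $i$ at rate at least $q_i$. A null packet is inserted only into a queue whose packets are all reserved, and only $o(k)$ packets are reserved. So (6) holds with an extra $o(K)$ term. Bounded convergence gives $r_i\ge q_i$.

**Age.** Fix $i$, and drop this index from $p,q,\theta,\gamma$. Pushes and pops do not depend on the channel, and each packet is popped at most once. We may therefore decide when a packet of $i$ is pushed, by an independent coin of bias $p$, whether it will reach $i$ when popped. If so, call it *good*. Below, the "past" consists of the earlier arrivals, pushes and coins.

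Fix $k$. Let $\sigma$ be the first slot in which $i$ pushes a good packet that arrived in slot $k$ or later. Let $\sigma+\tau$ be the first slot in which a good packet of $i$, pushed in slot $\sigma$ or later, is popped. Put $T_k=(\sigma-k+1)+\tau$.

A packet that arrived in slot $k$ or later is delivered before slot $k+T_k$. Thus $\hat h_i(m)\le\#\{k\in[m]:k+T_k>m\}$, and so $\sum_{m\le K}\hat h_i(m)\le\sum_{k\le K}T_k$. It suffices to prove

$$
\mathbb E[T_k]\le\frac1{pq}+\frac1\theta+o(1)\qquad(k\to\infty). \tag{8}
$$

**Step 1: the wait for the push.** Let $u_m$ be the probability that $i$ is spent at the start of slot $m$. Then $u_1=1$ and $u_{m+1}=q+(1-\theta)u_m$, so $u_m\ge\gamma$.

Among the pushes of $i$ from slot $k$ on, only the first can carry a packet that arrived before $k$. For this, $i$ must be ready at $k$ and must push before its next arrival. This has probability at most $(1-\gamma)\sum_{n\ge0}(1-\theta)^nq=(1-\gamma)\gamma$.

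The expected number of pushes of $i$ in $[k,\sigma]$ is thus at most $1/p+\gamma(1-\gamma)$. Each slot has a push of $i$ with conditional probability $q$, so Wald's identity gives

$$
q\,\mathbb E[\sigma-k+1]\le\frac1p+\gamma(1-\gamma). \tag{9}
$$

**Step 2: simultaneous pushes.** Let $Y$ be the number of packets placed above that of $i$ in slot $\sigma$. Then $Y=0$ unless the push of $i$ is immediate.

Whenever $i$ is spent, its next push is immediate with probability $\gamma$, independently of the past and of whether that push is good. If $i$ is ready at $k$, its first push is not immediate. So the push at $\sigma$ is immediate with probability at most $\gamma$.

Fix $j<i$; the existence of such a user implies $q<1$. Let $\mathcal H_m$ be the history of the arrivals, pushes and coins of user $i$ through slot $m$. Put

$$
y_m=\Pr(j\text{ is spent at the start of slot }m\mid\mathcal H_{m-1}).
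$$

Given the whole past, the law of user $i$'s outcome in slot $m$ depends only on $\mathcal H_{m-1}$. Conditioning on $\mathcal H_m$ in place of $\mathcal H_{m-1}$ therefore leaves $y_m$ unchanged. There are two cases.

- If $i$ pushes in slot $m$, then $j$ cannot push from the ready state. Hence $y_{m+1}\le y_m$.
- Suppose $i$ does not push. Given this event and the past, $j$ pushes with probability at most $q_j/(1-q)$. Also, $j$ has no arrival with probability at most $1-\theta_j$, because an arrival for $j$ can only lower the chance that $i$ pushes. The value of $G_i(m)$ gives no further information about these events. Hence $y_{m+1}\le q_j/(1-q)+(1-\theta_j)y_m$.

By induction, $y_m\le\gamma_j/(1-q)+(1-\theta_j)^{b_m}$, where $b_m$ counts the slots before $m$ in which $i$ does not push. We have $b_\sigma\ge b_k$, and $b_k\to\infty$ almost surely.

Given $\mathcal H_m$ with an immediate push by $i$ in slot $m$, user $j$ pushes in that slot with probability $q_jy_m$. Moreover, $\sigma$ is a stopping time for $(\mathcal H_m)$. Using $\gamma_j\le\gamma$ and $\sum_{j<i}q_j\le1-q$, we obtain

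$$
\mathbb E[Y]\le\gamma\sum_{j<i}\frac{q_j\gamma_j}{1-q}+o(1)\le\gamma^2+o(1). \tag{10}
$$

**Step 3: the wait on the stack.** This is the classical busy-period estimate. Let $C(m)$ count the pushes in slot $m$ other than good pushes of $i$. Its mean given the past is $\rho-pq$.

Each packet popped in slots $\sigma,\dots,\sigma+\tau-1$ is one of the $Y$ packets of Step 2, or a later push counted by $C$. With $\tau_n=\min\{\tau,n\}$, this gives

$$
\tau_n\le Y+\sum_{m=1}^{\tau_n}C(\sigma+m).
$$

The event $\{\tau_n\ge m\}$ is determined before slot $\sigma+m$. Hence $\mathbb E[\tau_n]\le\mathbb E[Y]+(\rho-pq)\mathbb E[\tau_n]$. By (5) and monotone convergence, $q\,\mathbb E[\tau]\le\mathbb E[Y]$.

Adding this to (9) and using (10),

$$
q\,\mathbb E[T_k]\le\frac1p+\gamma(1-\gamma)+\gamma^2+o(1)=\frac1p+\frac q\theta+o(1),
$$

which is (8). ∎
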